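# SHARP CONVERGENCE RATES OF THE HIGHER ORDER POWER METHOD FOR PARTIALLY ORTHOGONAL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Li proved that the higher order power method (HOPM) converges R-linearly on every tensor of order $d\ge 3$ having a decomposition whose $d$ factor matrices are all orthonormal. We ask how many of the factor matrices have to be orthonormal, when the others are arbitrary. The answer is two, for every order. With two orthonormal factors, singular vector tuples can be degenerate, and yet every sequence generated by HOPM converges R-linearly. With one, convergence can be sublinear from an open set. With $s\ge3$ orthonormal factors, the rate has a bound that does not depend on the tensor, and we find the best such bound: it is the largest modulus of a root of $(1+\mu)^s=2^s\mu^{d-1}$ in the open unit disc. For $s\ge3$ we also count the nonzero singular vector tuples and show that they are all nondegenerate. Finally, for $s\ge2$ and almost every initial point, HOPM converges to a term of such a decomposition.

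*2020 Mathematics Subject Classification.* 15A18; 15A69; 65F15.

*Key words and phrases.* Higher order power method, partially orthogonal tensor, singular vector, R-linear convergence, Łojasiewicz's inequality, saddle point.

## 1. Introduction

The higher order power method (HOPM) of De Lathauwer, De Moor and Vandewalle [3] computes a rank one approximation of a tensor by maximizing its multilinear form over one unit vector at a time. Much of its theory concerns tensors with orthogonal structure. Let $d\ge3$ and

$$\mathcal A=\sum_{j=1}^r\lambda_j\,\mathbf a_{1,j}\otimes\cdots\otimes\mathbf a_{d,j}\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d},\qquad \lambda_j>0,\quad\|\mathbf a_{i,j}\|=1. \tag{1}$$

We say that $\mathcal A$ *has $s$ orthonormal factors* if there is a set $\Omega$ of $s$ modes such that $\mathbf a_{i,1},\dots,\mathbf a_{i,r}$ are orthonormal for each $i\in\Omega$. Nothing is assumed in the other modes, where the vectors may be dependent or repeated. These are the *partially orthogonal tensors* of [16]. The case $s=d$ is that of orthogonally decomposable tensors.

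Uschmajew [14] showed that HOPM converges on every tensor, and Espig and Khachatryan [4] gave superlinear, linear and sublinear examples. Hu and Li [8] proved R-linear convergence whenever the limit is a nondegenerate singular vector tuple. They verified this hypothesis for almost all tensors, and for all orthogonally decomposable tensors (see also [7]). The second verification uses the closed form of the singular vector tuples, found also by Robeva and Seigal [12], and it does not give a value for the rate. On orthogonally decomposable tensors, convergence is superlinear once one term dominates the iterate [4].

Guarantees for power iterations with non-orthogonal factors, such as those in [1, 13], assume that the factors are incoherent. Ye and Hu [16] proved generic linear convergence of a different algorithm, which approximates a given tensor by a partially orthogonal one. Ribot, Horobet, Seigal and Turatti [11] studied decompositions in which every two terms are orthogonal in at least two modes. Each term of such a decomposition is a critical rank one approximation, but there are in general other critical points as well.

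These results leave three questions. How many orthonormal factors force linear convergence from every initial point? Can the rate be bounded without knowing the tensor? Does HOPM still find the terms of (1) when most factors are far from orthogonal? To state the answers, put

$$\kappa_{s,d}:=\max\big\{|\mu| : \mu\in\mathbb C,\ |\mu|<1,\ (1+\mu)^s=2^s\mu^{d-1}\big\},\qquad 2\le s\le d, \tag{2}$$

and call $\limsup_k\|\mathbf x^{(k)}-\mathbf x^*\|^{1/k}$ the *R-factor* of a sequence with limit $\mathbf x^*$. Our results are as follows.

1. Two orthonormal factors force R-linear convergence from every initial point (Theorem 4.2), and one does not (Proposition 4.4). With two factors, nondegeneracy can fail, and so can Łojasiewicz's inequality with exponent $1/2$. We prove that the inequality always holds below the critical value, where the iterates lie.

2. With $s\ge3$ orthonormal factors, the supremum of the R-factors over all tensors and initial points is exactly $\kappa_{s,d}$ (Theorem 5.4). It does not depend on the dimensions. For example, $\kappa_{3,3}=\sqrt5-2$ and $\kappa_{3,4}=1/\sqrt7$. To our knowledge this is new even for orthogonally decomposable tensors. With two orthonormal factors the supremum is $1$.

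3. With $s\ge3$, the nonzero singular vector tuples are indexed by chambers of hyperplane arrangements, and their Hessians have a universal spectral gap (Theorem 3.3). This contains the count and the nondegeneracy statement of [8, Proposition 6.5].

4. With $s\ge2$, HOPM converges from almost every initial point to a term of a decomposition (1). For $s\ge3$ this convergence has R-order at least $2+\sqrt5$ (Theorem 6.2).

Section 2 collects facts about HOPM and about iterations near a fixed point. Section 3 describes the singular vector tuples. Sections 4, 5 and 6 treat linear convergence, the sharp rate and typical initial points, in this order.

## 2. Preliminaries

### 2.1. Notation and the method

We follow the notation of [8]. Let $\mathbb S=\mathbb S^{n_1-1}\times\cdots\times\mathbb S^{n_d-1}$, $\tau(\mathbf x)=\mathbf x_1\otimes\cdots\otimes\mathbf x_d$ and $G(\mathbf x)=\langle\mathcal A,\tau(\mathbf x)\rangle$. The vector $\mathcal A\tau_i(\mathbf x)$ is the contraction of $\mathcal A$ with all $\mathbf x_l$, $l\ne i$. The matrix $\mathcal A\tau_{i,l}(\mathbf x)$ is defined in the same way, with two modes left free.

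The $i$-th block of the Riemannian gradient $\operatorname{grad}G(\mathbf x)$ is $\mathcal A\tau_i(\mathbf x)-G(\mathbf x)\mathbf x_i$. A critical point $\mathbf x$ of $G$ on $\mathbb S$ is a *singular vector tuple*, with singular value $\sigma=G(\mathbf x)$. We call it *positive* if $\sigma>0$, and *nondegenerate* if the Riemannian Hessian is nonsingular there.

Let $\Phi_i$ replace $\mathbf x_i$ by $\mathcal A\tau_i(\mathbf x)/\|\mathcal A\tau_i(\mathbf x)\|$, and let $\Phi=\Phi_d\circ\cdots\circ\Phi_1$. HOPM is the iteration $\mathbf x^{(k+1)}=\Phi(\mathbf x^{(k)})$. An *initial point* always means a point $\mathbf x^{(0)}\in\mathbb S$ with $G(\mathbf x^{(0)})\neq0$. The modes in $\Omega$ may occupy any positions in the sweep.

**Lemma 2.1** ([14]; [8, Section 3])**.** *For every nonzero tensor and every initial point, HOPM is well defined and converges to a positive singular vector tuple. There is $c>0$ such that, for all $k\ge1$,*

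$$G(\mathbf x^{(k+1)})-G(\mathbf x^{(k)})\ge c\max\big\{\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2,\ \|\operatorname{grad}G(\mathbf x^{(k)})\|^2\big\}.$$

### 2.2. Linearization

Let $\mathbf x$ be a positive singular vector tuple, and let $H=\sigma^{-1}\operatorname{Hess}G(\mathbf x)$, acting on $\mathbf x_1^\perp\times\cdots\times\mathbf x_d^\perp$. Its diagonal blocks are $-I$. For $i\neq l$, the block $H_{il}$ is the compression of $\sigma^{-1}\mathcal A\tau_{i,l}(\mathbf x)$ to the tangent spaces.

The derivative of $\Phi_i$ at $\mathbf x$ replaces $\mathbf u_i$ by $\sum_{l\ne i}H_{il}\mathbf u_l$. So, if $H=L+L^*-I$ with $L$ strictly block lower triangular, then

$$T:=D\Phi(\mathbf x)=(I-L)^{-1}L^*.$$

We recall a known property of this Gauss–Seidel matrix (cf. [5]).

**Lemma 2.2.** *If $H$ has a positive eigenvalue, then the spectral radius of $T$ exceeds $1$.*

*Proof.* Put $Q(\mathbf u)=\langle H\mathbf u,\mathbf u\rangle$. Each linearized update increases $Q$ by the squared length of its step, so $Q(T\mathbf u)=Q(\mathbf u)+\|(T-I)\mathbf u\|^2$. We have $T-I=(I-L)^{-1}H$, and $\|H\mathbf u\|^2\ge hQ(\mathbf u)$ for the least positive eigenvalue $h$ of $H$. Hence $Q(T\mathbf u)\ge(1+c)Q(\mathbf u)$ for some $c>0$. If $Q(\mathbf u)>0$, then $T^k\mathbf u$ grows exponentially. □

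### 2.3. Iterations near a fixed point

Let $\Psi$ be a $C^1$ map of a manifold, defined near a fixed point $\mathbf x^*$. It need not be invertible. In a chart, the errors of an orbit tending to $\mathbf x^*$ satisfy a linear recursion whose matrices tend to $D\Psi(\mathbf x^*)$. The Perron type theorem for such recursions gives the next lemma.

**Lemma 2.3** ([10])**.** *Suppose that $\Psi^k(\mathbf x)\to\mathbf x^*$. Then either the orbit is eventually constant, or $\|\Psi^k(\mathbf x)-\mathbf x^*\|^{1/k}$ converges to the modulus of an eigenvalue of $D\Psi(\mathbf x^*)$.*

We also use the standard cone argument of invariant manifold theory [6].

**Lemma 2.4.** *Suppose that the spectral radius of $D\Psi(\mathbf x^*)$ exceeds $\beta>0$. Then $\mathbf x^*$ has a neighborhood $U$ such that the points whose orbits stay in $U$ and satisfy $\|\Psi^k(\mathbf x)-\mathbf x^*\|=O(\beta^k)$ form a null set.*

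*Proof.* Work in a chart. Let $E_+\neq0$ and $E_-$ be the spectral subspaces for the moduli $>\beta$ and $\le\beta$. Choose $\beta<b_-<b_+$ and norms such that $D\Psi(\mathbf x^*)$ stretches $E_+$ by at least $b_+$ and $E_-$ by at most $b_-$. Give $E_+\oplus E_-$ the maximum norm. Choose $U$ on which $\Psi-D\Psi(\mathbf x^*)$ has Lipschitz constant $\epsilon<(b_+-b_-)/2$.

Suppose that the difference $\delta$ of two points of $U$ satisfies $\|\delta_-\|\le\|\delta_+\|$. Then so does the difference of their images, and $\|\delta_+\|$ is multiplied by at least $b_+-\epsilon>\beta$. Thus the Borel set in question meets each translate of $E_+$ at most once, and Fubini's theorem applies. □

## 3. Singular vector tuples of partially orthogonal tensors

In this section $\mathcal A$ has $s\ge2$ orthonormal factors. Write $\mathbf y=(\mathbf x_i)_{i\notin\Omega}$ and

$$c_j(\mathbf y)=\lambda_j\prod_{i\notin\Omega}\langle\mathbf a_{i,j},\mathbf x_i\rangle,\qquad g_j(\mathbf x)=c_j(\mathbf y)\prod_{i\in\Omega}\langle\mathbf a_{i,j},\mathbf x_i\rangle,$$

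so that $G=\sum_jg_j$. The following property holds for any choice of the factors outside $\Omega$.

**Lemma 3.1.** *Along a unit speed geodesic of $\prod_{i\notin\Omega}\mathbb S^{n_i-1}$ on which $c_j\ne0$, we have $(\log|c_j|)''\le-1$.*

*Proof.* If $\mathbf x_i(t)$ has speed $v_i$, then $h=\langle\mathbf a_{i,j},\mathbf x_i(t)\rangle$ satisfies $h''=-v_i^2h$. So $(\log|h|)''\le-v_i^2$. Sum over $i$. □

### 3.1. Reduction of the Hessian

Let $\mathbf x$ be a positive singular vector tuple, and put $p_j=g_j(\mathbf x)/\sigma$. For $i\in\Omega$, take the inner product of $\mathcal A\tau_i(\mathbf x)=\sigma\mathbf x_i$ with $\langle\mathbf a_{i,j},\mathbf x_i\rangle\mathbf a_{i,j}$. This gives

$$\langle\mathbf a_{i,j},\mathbf x_i\rangle^2=p_j\qquad(i\in\Omega). \tag{3}$$

Thus $p$ is a probability vector. We call $J=\{j:p_j>0\}$ the *support* of $\mathbf x$. A term outside $J$ has at least two vanishing factors and does not contribute to any $\mathcal A\tau_i(\mathbf x)$. The singular vector equations therefore read

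$$\mathbf x_i=\sum_{j\in J}p_j\frac{\mathbf a_{i,j}}{\langle\mathbf a_{i,j},\mathbf x_i\rangle}\qquad(i=1,\dots,d). \tag{4}$$

Let $E=\{\xi\in\mathbb R^J:\sum_jp_j\xi_j=0\}$, with the inner product $\sum_jp_j\xi_j\eta_j$. By (4), the formula

$$\Xi_i\mathbf u=\left(\frac{\langle\mathbf a_{i,j},\mathbf u\rangle}{\langle\mathbf a_{i,j},\mathbf x_i\rangle}\right)_{j\in J}$$

defines a linear map $\mathbf x_i^\perp\to E$. Its adjoint is $\Xi_i^*\xi=\sum_{j\in J}p_j\xi_j\mathbf a_{i,j}/\langle\mathbf a_{i,j},\mathbf x_i\rangle$. Put $R_i=\Xi_i\Xi_i^*$ and $K_i=R_i(I+R_i)^{-1}$. Then $0\preceq K_i\prec I$, and (3) gives

$$R_i=I,\qquad K_i=\tfrac12I\qquad(i\in\Omega). \tag{5}$$

For $i\ne l$, the terms in $J$ contribute $\Xi_i^*\Xi_l$ to $H_{il}$. A term $j\notin J$ contributes only if $s=2$ and $\{i,l\}=\Omega$. Its contribution is then $\gamma_j\mathbf a_{i,j}\mathbf a_{l,j}^{\mathsf T}$, where $\gamma_j=c_j(\mathbf y)/\sigma$.

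If $s\ge3$, let $W=0$. If $s=2$, let $W$ be spanned by the tangent vectors $\mathbf a_{i,j}$, placed in block $i$, for $i\in\Omega$ and $j\notin J$. The maps $\Xi_i$ vanish on these vectors, so $W$ and $W^\perp$ are invariant under $H$ and $T$. On $W$, the matrix $T$ splits into $2\times2$ blocks with eigenvalues $0$ and $\gamma_j^2$. On $W^\perp$,

$$H_{il}=\Xi_i^*\Xi_l\qquad(i\ne l). \tag{6}$$

**Lemma 3.2.** *Let $t>-1$. The number of eigenvalues of $H|_{W^\perp}$ greater than $t$ (respectively, equal to $t$) is the number of eigenvalues greater than $1$ (respectively, equal to $1$) of the operator*

$$\sum_{i=1}^dR_i\big((1+t)I+R_i\big)^{-1}\quad\text{on }E. \tag{7}$$

*Proof.* Let $B=[\Xi_1\ \cdots\ \Xi_d]$ and $\Delta=\operatorname{diag}\big((1+t)I+\Xi_i^*\Xi_i\big)\succ0$. By (6), $H-tI=B^*B-\Delta$ on $W^\perp$, which is congruent to $\Delta^{-1/2}B^*B\Delta^{-1/2}-I$. The nonzero eigenvalues of $\Delta^{-1/2}B^*B\Delta^{-1/2}$ are those of $B\Delta^{-1}B^*$, and this operator is (7). □

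### 3.2. Three or more orthonormal factors

Let $N_i(J)$ be the number of chambers into which the hyperplanes $\mathbf a_{i,j}^\perp$, $j\in J$, cut $\mathbb R^{n_i}$. As in [8], we count singular vector tuples up to sign changes in an even number of modes.

**Theorem 3.3 (Singular Vector Tuples).** *Let $\mathcal A$ have $s\ge3$ orthonormal factors.*

1. *The number of positive singular vector tuples is*
$$2^{1-d}\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}2^{(s-1)|J|}\prod_{i\notin\Omega}N_i(J),$$
*and every nonempty $J$ occurs as a support.*
2. *At a positive tuple with support $J$ and singular value $\sigma$, the Hessian of $G$ has exactly $|J|-1$ positive eigenvalues, and it has no eigenvalue in $(-\sigma,(s-2)\sigma)$. In particular, every tuple with nonzero singular value is nondegenerate.*

*Proof.* (1) Put $b=2/(s-2)$. By (3) and (4), a tuple with support $J$ has
$$\mathbf x_i=\sum_{j\in J}\epsilon_{ij}\sqrt{p_j}\,\mathbf a_{i,j}\quad(i\in\Omega),\qquad \epsilon_{ij}=\pm1,\qquad\prod_{i\in\Omega}\epsilon_{ij}=\operatorname{sign}c_j(\mathbf y).$$
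Moreover $|c_j|p_j^{s/2}=\sigma p_j$, so
$$p_j=\frac{|c_j(\mathbf y)|^{-b}}{F_J(\mathbf y)},\qquad\sigma=F_J(\mathbf y)^{-1/b},\qquad\text{where } F_J:=\sum_{j\in J}|c_j|^{-b}.$$
For $i\notin\Omega$, the $i$-th block of $\operatorname{grad}\log|c_j|$ is $\mathbf a_{i,j}/\langle\mathbf a_{i,j},\mathbf x_i\rangle-\mathbf x_i$. So the remaining equations (4) say that $\operatorname{grad}F_J(\mathbf y)=0$. Conversely, a critical point of $F_J$ and any of the $2^{(s-1)|J|}$ permitted choices of signs define a tuple with support $J$ by these formulas.

A product of spherical chambers is geodesically convex. On it, $F_J$ is strictly geodesically convex by Lemma 3.1, and tends to infinity at the boundary. So it contains exactly one critical point. (This is the argument used for products of powers of linear forms in [15].) Summing over $J$ and dividing by the $2^{d-1}$ sign changes gives the count.

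(2) For $-1<t<s-2$, (5) shows that the operator (7) is at least $\frac{s}{2+t}I\succ I$. Apply Lemma 3.2, with $W=0$ and $\dim E=|J|-1$. Negative singular values are reduced to positive ones by changing the sign of $\mathbf x_1$. □

For $s=d$ the count is $\big((1+2^{d-1})^r-1\big)/2^{d-1}$, as in [8].

## 4. Linear convergence with two orthonormal factors

### 4.1. A one-sided Łojasiewicz inequality

**Proposition 4.1.** *Let $\mathcal A$ have two orthonormal factors, and let $\mathbf x^*$ be a singular vector tuple with singular value $\sigma>0$. There is $C>0$ such that, for all $\mathbf x\in\mathbb S$ near $\mathbf x^*$,*

$$\sigma-G(\mathbf x)\le C\|\operatorname{grad}G(\mathbf x)\|^2. \tag{8}$$

*Proof.* The order of the modes plays no role here, so let $\Omega=\{1,2\}$. By changing the signs of $\mathbf a_{2,j}$ and $\mathbf a_{3,j}$ together, we arrange that $c_j(\mathbf y^*)\ge0$ for all $j$. Let $\mathcal I=\{j:c_j(\mathbf y^*)=\sigma\}$.

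Write $\varepsilon=\|\operatorname{grad}G(\mathbf x)\|$, $G=G(\mathbf x)$, $c_j=c_j(\mathbf y)$, $\alpha_j=\langle\mathbf a_{1,j},\mathbf x_1\rangle$ and $\beta_j=\langle\mathbf a_{2,j},\mathbf x_2\rangle$. All estimates below are uniform in a small neighborhood of $\mathbf x^*$.

The components of the first two gradient blocks along $\mathbf a_{1,j}$ and $\mathbf a_{2,j}$ are $c_j\beta_j-G\alpha_j$ and $c_j\alpha_j-G\beta_j$. Adding and subtracting them gives

$$(c_j-G)(\alpha_j+\beta_j)=O(\varepsilon),\qquad(c_j+G)(\alpha_j-\beta_j)=O(\varepsilon).$$

The components orthogonal to all these vectors show that $\sum_j\alpha_j^2$ and $\sum_j\beta_j^2$ are $1+O(\varepsilon^2)$.

Put $w_j=(\alpha_j+\beta_j)^2/4\in[0,1]$. Since $c_j+G$ is bounded away from zero, $\alpha_j-\beta_j=O(\varepsilon)$. Hence $\alpha_j\beta_j$ and $(\alpha_j^2+\beta_j^2)/2$ both equal $w_j+O(\varepsilon^2)$. We also have

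$$w_j(c_j-G)^2=O(\varepsilon^2), \tag{9}$$

so $w_j=O(\varepsilon^2)$ for $j\notin\mathcal I$. Using $G=\sum_j\alpha_j\beta_jc_j$ and the $\mathbf y$-blocks of the gradient, we obtain

$$\sum_{j\in\mathcal I}w_j=1+O(\varepsilon^2),\qquad\sum_{j\in\mathcal I}w_jc_j=G+O(\varepsilon^2),\qquad\sum_{j\in\mathcal I}w_j\operatorname{grad}c_j(\mathbf y)=O(\varepsilon). \tag{10}$$

Now freeze the weights $w_j$, and define, for $\mathbf z$ near $\mathbf y^*$,

$$f(\mathbf z)=\sum_{j\in\mathcal I}w_j\log\frac{c_j(\mathbf z)}{\sigma}.$$

Then $f(\mathbf y^*)=0$. By (9), $w_j(1/c_j-1/G)=O(\varepsilon)$ for $j\in\mathcal I$, so the last relation in (10) gives $\operatorname{grad}f(\mathbf y)=O(\varepsilon)$.

By Lemma 3.1 and the first relation in (10), $f''\le-\frac12$ along the shortest unit speed geodesic from $\mathbf y$ to $\mathbf y^*$. Hence $f(\mathbf y^*)\le f(\mathbf y)+\|\operatorname{grad}f(\mathbf y)\|^2$. Since $\log t\le t-1$,

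$$0\le f(\mathbf y)+O(\varepsilon^2)\le\sum_{j\in\mathcal I}w_j\Big(\frac{c_j}\sigma-1\Big)+O(\varepsilon^2)=\frac{G-\sigma}{\sigma}+O(\varepsilon^2).$$

This is (8). □

**Theorem 4.2 (Linear Convergence of HOPM).** *If $\mathcal A$ has at least two orthonormal factors, then HOPM converges R-linearly from every initial point.*

*Proof.* Let $\mathbf x^*$ be the limit, and put $\delta_k=G(\mathbf x^*)-G(\mathbf x^{(k)})\ge0$. By Lemma 2.1 and (8), $\delta_k-\delta_{k+1}\ge(c/C)\delta_k$ for large $k$. So $\delta_k$ decays geometrically. Lemma 2.1 also gives $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\le\sqrt{\delta_k/c}$, and summing these bounds proves the theorem. □

**Example 4.3.** Let $\mathcal A=\mathbf e_1\otimes\mathbf e_1\otimes\mathbf e_1+\mathbf e_2\otimes\mathbf e_2\otimes\mathbf b$.

(a) Take $\mathbf b=\mathbf e_1+\mathbf e_2$. Consider the curve with $\mathbf x_1=\mathbf x_2=(\cos t,\sin t)$ and $\mathbf x_3$ the normalization of $(1,\sin^2t)$. On it $G=\sqrt{1+\sin^4t}$. The third gradient block vanishes, and by symmetry the other two have norm $\frac12|dG/dt|=O(|t|^3)$. So $|G-1|/\|\operatorname{grad}G\|^2\to\infty$ as $t\to0$. Thus the tuple $(\mathbf e_1,\mathbf e_1,\mathbf e_1)$ is degenerate, and the left side of (8) cannot be replaced by its absolute value.

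(b) Take $\mathbf b=\gamma\mathbf e_1$ with $0<\gamma<1$. HOPM is then the power method for the matrix $\operatorname{diag}(1,\gamma)$, whose R-factor from a general initial point is $\gamma^2$. So no bound below $1$ holds for all tensors with two orthonormal factors.

### 4.2. One orthonormal factor

For $\omega\in[0,\pi/2)^d$, let

$$\mathcal B_\omega=\bigotimes_{i=1}^d(\cos\omega_i,\sin\omega_i)+\bigotimes_{i=1}^d(\cos\omega_i,-\sin\omega_i). \tag{11}$$

Its $i$-th factor is orthonormal exactly when $\omega_i=\pi/4$. The next example is a nonsymmetric version of [4, Example 1.3].

**Proposition 4.4.** *Let $\omega=(\pi/4,\pi/6,\pi/6,0,\dots,0)$, so that $\mathcal B_\omega$ has one orthonormal factor. From a nonempty open set of initial points, HOPM converges to $(\mathbf e_1,\dots,\mathbf e_1)$ with error of exact order $k^{-1/2}$.*

*Proof.* Start with vectors whose first coordinates are positive. The modes $i>3$ equal $\mathbf e_1$ after one sweep and do not affect the others. For $i\le3$, write $\mathbf x_i$ as a positive multiple of $(1,t_i\cot\omega_i)$. The update of mode $i$ is
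$$t_i\leftarrow\tan^2\omega_i\,\frac{t'+t''}{1+t't''},$$
where $t',t''$ are the other two variables. The right side is nondecreasing in each of $t',t''\in[0,1]$.

Put $(z_1,z_2,z_3)=(t_1/2,t_2,t_3)$, and start in $(0,\frac12)^3$. If all $z_i$ lie in $[b,B]\subset(0,\frac12)$, then by monotonicity an updated $z_i$ lies in $[b/(1+2b^2),\,B/(1+B^2)]$. So each update increases $(\min_i z_i)^{-2}$ by at most $5$, and each sweep increases $(\max_i z_i)^{-2}$ by at least $2$. □

In the standard basis, this tensor has four terms, and any two of them are orthogonal in two modes. So Theorem 4.2 does not extend to the two-orthogonal tensors of [11], in which the two modes may depend on the pair of terms.

## 5. The sharp convergence rate

By Lemma 2.3, we have to locate the eigenvalues of $T$ in the open unit disc. Throughout this section $s\ge2$ and $m=d-s$.

We first note that the set in (2) is nonempty. If $m\ge1$, the product of the roots has modulus less than $1$. If $m=0$, it has modulus $1$, and there is a real root greater than $1$, because $(1+\mu)^d-2^d\mu^{d-1}$ vanishes at $1$ with negative derivative.

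### 5.1. Eigenvalues of a sweep

**Proposition 5.1.** *Consider a positive singular vector tuple. Let $\mu\in\mathbb C\setminus\{0,1\}$, $\nu=1/\mu$ and $M_i=I-K_i+\nu K_i$. Then $\mu$ is an eigenvalue of $T|_{W^\perp}$ if and only if $\nu$ is an eigenvalue of $M_1M_2\cdots M_d$.*

*Proof.* We complexify all spaces. For $\mathbf u\in W^\perp$, put $\xi_i=\Xi_i\mathbf u_i$ and

$$\eta_i=\mu\sum_{l<i}\xi_l+\sum_{l>i}\xi_l,\qquad v_i=\mu\sum_{l\le i}\xi_l+\sum_{l>i}\xi_l. \tag{12}$$

By (6), the equation $T\mathbf u=\mu\mathbf u$ means that $\mu\mathbf u_i=\Xi_i^*\eta_i$ for all $i$. It implies $\mu\xi_i=R_i\eta_i$. Therefore $v_i=(I+R_i)\eta_i$ and $v_{i-1}=(I+\nu R_i)\eta_i=M_iv_i$. Since $v_0=\nu v_d$, we get $M_1\cdots M_dv_d=\nu v_d$. If $v_d=0$, then all $v_i$, all $\eta_i$ and $\mathbf u$ vanish. This proves one implication.

Conversely, let $v_d\ne0$ be an eigenvector for $\nu$. Define $v_{i-1}=M_iv_i$, $\eta_i=(I-K_i)v_i$ and $\mathbf u_i=\nu\Xi_i^*\eta_i$. Then $\xi_i=\Xi_i\mathbf u_i=\nu K_iv_i$, so $v_{i-1}-v_i=(1-\mu)\xi_i$. Summing, and using $v_d=\mu v_0$, gives $\sum_i\xi_i=v_0\neq0$. Hence (12) holds, and $\mathbf u\in W^\perp$ is an eigenvector of $T$ for $\mu$. □

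By (5), $s$ of the factors $M_i$ equal the scalar $(1+\nu)/2$. The other $m$ are normal operators with spectrum in the segment $[1,\nu]$, and in general they do not commute.

### 5.2. Location of the eigenvalues

For scalars, the next lemma is a case of Walsh's coincidence theorem. The rescaling in its proof is like the one used for cyclic feedback systems in [2].

**Lemma 5.2.** *Let $m\ge1$, and let $M_1,\dots,M_m$ be complex matrices with $\|M_i-cI\|\le R$ in the spectral norm. Then every nonzero eigenvalue $z$ of $M_1\cdots M_m$ has the form $z=w^m$ with $|w-c|\le R$.*

*Proof.* Let $v_m$ be an eigenvector and put $v_{i-1}=M_iv_i$. Fix $w_0$ with $w_0^m=z$, and put $y_i=w_0^iv_i$. Then $y_0=y_m$ and $M_iy_i=w_0y_{i-1}$. So $\|w_0y_{i-1}-cy_i\|\le R\|y_i\|$ for each $i$.

Summing the squares gives $\|(w_0S-cI)y\|\le R\|y\|$, where $y=(y_1,\dots,y_m)\ne0$ and $S$ is the cyclic shift. The operator $w_0S-cI$ is normal, so it has an eigenvalue of modulus at most $R$. Its eigenvalues are the numbers $w-c$ with $w^m=z$. □

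**Proposition 5.3.** *Let $s\ge2$ and $d=s+m\ge3$. Let $K_1,\dots,K_m$ be Hermitian matrices with $0\preceq K_i\preceq I$, let $|\nu|>1$, and put $M_i=I-K_i+\nu K_i$. If $\nu$ is an eigenvalue of $\big(\frac{1+\nu}2\big)^sM_1\cdots M_m$, then $1/|\nu|\le\kappa_{s,d}$.*

*Proof.* In the variable $\nu=1/\mu$, the equation in (2) is

$$\nu^{m-1}\Big(\frac{1+\nu}2\Big)^s=1. \tag{13}$$

This settles the case $m=0$, so let $m\ge1$. After complex conjugation if necessary, $\nu=\rho e^{\mathrm i\theta}$ with $\rho>1$ and $0\le\theta\le\pi$. Put $\alpha=\arg(1+\nu)\in[0,\theta]$. The left side of (13) equals $Pe^{\mathrm i\Theta}$, where

$$P(\rho,\theta)=\rho^{m-1}\Big|\frac{1+\nu}2\Big|^s,\qquad\Theta(\rho,\theta)=(m-1)\theta+s\alpha.$$

Since $\|M_i\|\le\rho$, the hypothesis gives $P\ge1$. The main task is to prove

$$\Theta\ge2\pi. \tag{14}$$

If $\theta=\pi$, then $\Theta=(d-1)\pi$ and (14) holds. For Steps 1–3, assume that $\theta<\pi$. The number $z=\nu\,(2/(1+\nu))^s$ is an eigenvalue of $M_1\cdots M_m$. Put

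$$q=\frac{(\nu-1)^2}{4\nu},\qquad\text{so that}\qquad\Big(\frac{1+\nu}2\Big)^2=\nu(1+q).$$

*Step 1: $\operatorname{Re}q<0<\operatorname{Im}q$.* We have
$$4q=(\rho+\rho^{-1})\cos\theta-2+\mathrm i(\rho-\rho^{-1})\sin\theta.$$
Suppose that $\operatorname{Re}q\ge0$. Then $\rho\cos\theta\ge1$, so $\|M_iv\|\ge\|v\|$ for all $v$, and $|z|\ge1$. On the other hand $|1+q|>1$, so $|(1+\nu)/2|^2>\rho>1$ and $|z|<1$. This contradiction shows that $\operatorname{Re}q<0$. It follows that $\theta>0$, and so $\operatorname{Im}q>0$.

*Step 2: a disc containing $[1,\nu]$.* Let $D$ be the closed disc whose boundary passes through $1$, $\rho^2$ and $\nu$. The power of the origin with respect to this circle is $1\cdot\rho^2=|\nu|^2$. Hence $0\notin D$, and the line through $0$ and $\nu$ is tangent to $D$ at $\nu$. In particular, the principal logarithm is holomorphic near $D$, and

$$\theta-\pi\le\arg w\le\theta\qquad(w\in D). \tag{15}$$

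The set $\log D$ is convex. Indeed, if $D$ has center $c$ and radius $R<|c|$, then $h(\zeta)=\log(c+R\zeta)$ satisfies the classical convexity criterion
$$\operatorname{Re}\Big(1+\frac{\zeta h''(\zeta)}{h'(\zeta)}\Big)=\operatorname{Re}\frac{c}{c+R\zeta}>0\qquad(|\zeta|\le1).$$

The tangents to a circle at the two ends of a chord make opposite angles with the chord. So the tangent to $D$ at $1$ has direction $(\nu-1)^2/\nu=4q$, and the line $\mathbb Rq$ supports $\log D$ at $0$.

Let $\ell(\zeta)=\operatorname{Im}(\zeta/q)$. The curve $\log(1+t(\nu-1))$, $0\le t\le1$, lies in $\log D$. Its initial velocity satisfies $\ell(\nu-1)=4\operatorname{Im}\frac1{\nu-1}<0$. Therefore

$$\ell(\log w)\le0\qquad(w\in D). \tag{16}$$

*Step 3: proof of (14).* Each $M_i$ is normal with spectrum in $D$. By Lemma 5.2, $z=w^m$ for some $w\in D$. Hence, for some integer $n$,

$$m\log w+(s-2)\log\frac{1+\nu}2+\log(1+q)=2\pi\mathrm i\,n. \tag{17}$$

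Apply $\ell$ to (17). The first two terms are nonpositive by (16). The third is
$$\ell(\log(1+q))=\operatorname{Im}\int_0^1\frac{dt}{1+tq}<0.$$
So $2\pi n\operatorname{Re}(1/q)<0$, and $n\ge1$ by Step 1. Now take imaginary parts in (17), and use (15) and $\arg(1+q)=2\alpha-\theta$. This gives
$$2\pi\le m\theta+(s-2)\alpha+2\alpha-\theta=\Theta.$$

*Step 4: passing to a root of (13).* For each $\rho'>1$, the function $\Theta(\rho',\cdot)$ increases strictly from $0$ to $(d-1)\pi$ on $[0,\pi]$. So it equals $2\pi$ at a unique point $\vartheta(\rho')$, which depends continuously on $\rho'$. Since $\Theta(\rho',\theta')\le(d-1)\theta'$, we have $\vartheta(\rho')\ge2\pi/(d-1)$. Thus

$$\limsup_{\rho'\downarrow1}P(\rho',\vartheta(\rho'))\le\cos^s\frac\pi{d-1}<1.$$

By (14), $\vartheta(\rho)\le\theta$. As $P$ decreases with the angle, $P(\rho,\vartheta(\rho))\ge P(\rho,\theta)\ge1$. So $P(\rho_*,\vartheta(\rho_*))=1$ for some $\rho_*\in(1,\rho]$. The number $\rho_*e^{\mathrm i\vartheta(\rho_*)}$ solves (13), and hence $1/\rho\le1/\rho_*\le\kappa_{s,d}$. □

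### 5.3. The worst case R-factor

**Theorem 5.4 (Sharp Convergence Rate of HOPM).** *Let $3\le s\le d$.*

1. *On every tensor with $s$ orthonormal factors, and from every initial point, the R-factor of HOPM is at most $\kappa_{s,d}$.*
2. *Fix any dimensions $n_1,\dots,n_d\ge2$ and any set $\Omega$ of $s$ modes. The supremum of these R-factors is $\kappa_{s,d}$, already over tensors with $r=2$.*

*Proof.* (1) The R-factor is less than $1$ by Theorem 4.2. By Lemma 2.3, it is either $0$ or the modulus of an eigenvalue $\mu$ of $T$ at the limit. Since $W=0$, Propositions 5.1 and 5.3, together with (5), bound this modulus by $\kappa_{s,d}$.

(2) By padding with zeros, we may assume that all $n_i=2$. Take the tensor (11) with $\omega_i=\pi/4$ for $i\in\Omega$ and $\omega_i=t<\pi/2$ otherwise. The point $\mathbf x^*=(\mathbf e_1,\dots,\mathbf e_1)$ is a positive singular vector tuple with $p=(\frac12,\frac12)$. The space $E$ is a line, $R_i=\tan^2\omega_i$ and $K_i=\sin^2\omega_i$. By Proposition 5.1, every root $\nu\ne0,1$ of

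$$\Big(\frac{1+\nu}2\Big)^s(\cos^2t+\nu\sin^2t)^m=\nu$$

gives an eigenvalue $1/\nu$ of $T$. As $t\to\pi/2$, this equation tends to (13) multiplied by $\nu$. So, given $0<\beta<\kappa_{s,d}$, we can choose $t$ such that $T$ has an eigenvalue with modulus in $(\beta,1)$.

The stable manifold theorem holds for noninvertible maps [6, Theorem 5.1]. It provides a forward invariant local $C^1$ manifold through $\mathbf x^*$, tangent to the spectral subspace of the eigenvalues of modulus less than $1$, on which orbits contract to $\mathbf x^*$. Apply Lemma 2.4 to the restriction of $\Phi$ to this manifold. Some orbit converges to $\mathbf x^*$ with an error that is not $O(\beta^k)$, and its R-factor is at least $\beta$. □

**Remark 5.5 (Values of the constant).** For $s=d=3$, the equation in (2) is $(\mu-1)(\mu^2-4\mu-1)=0$. So on an orthogonally decomposable tensor of order three, every sequence generated by HOPM has R-factor $0$ or $\sqrt5-2$. For $d=s+1$, (13) gives $\kappa_{s,s+1}=(5-4\cos\frac{2\pi}s)^{-1/2}$.

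In general, a root of (13) with $\rho>1$ and $0\le\theta\le\pi$ has $\theta>0$ and $\alpha>\theta/2$. So $\Theta$ is a positive multiple of $2\pi$, and $\theta\ge2\pi/(d-1)$. For $d\ge4$ it follows that $|1+\mu|\le2\cos\frac\pi{d-1}$, and

$$\kappa_{s,d}\le\Big(\cos\frac{\pi}{d-1}\Big)^{s/(d-1)}\le\exp\Big(-\frac{\pi^2s}{2(d-1)^3}\Big).$$

These are asymptotic rates. The number of sweeps before they apply may depend on the tensor and the initial point.

**Remark 5.6 (The rate for two orthonormal factors).** For $s=2$, the proof of Theorem 5.4(1) shows that the R-factor either is at most $\kappa_{2,d}$, or equals $\gamma_j^2<1$ for some $j$ outside the support of the limit. Thus an R-factor close to $1$ can only come from a small relative gap, as in Example 4.3(b).

## 6. Typical initial points

By Theorem 3.3, a tensor with three orthonormal factors has at least $2^r-1$ positive singular vector tuples, and only $r$ of them correspond to terms of (1). We now show that the others are almost never reached.

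The general scheme is that of Lee et al. [9]. It requires that preimages of null sets be null. This fails for $\Phi$ as a map of $\mathbb S$, since $\Phi$ ignores $\mathbf x_1$. We therefore use a sweep that begins at an orthonormal mode.

The iterates $\mathbf x^{(k)}$, $k\ge1$, depend only on the normalized projections of the $\mathbf x_i^{(0)}$ to the spaces $\operatorname{span}_j\mathbf a_{i,j}$. These projections pull null sets back to null sets. So we assume in this section that the $\mathbf a_{i,j}$ span $\mathbb R^{n_i}$ for each $i$, allowing $n_i=1$.

Fix $h\in\Omega$. Let $\mathbb S'=\prod_{i\ne h}\mathbb S^{n_i-1}$, and let $\Pi:\mathbb S\to\mathbb S'$ forget mode $h$. Define

$$\Lambda=\Pi\circ\Phi_{h-1}\circ\cdots\circ\Phi_1,\qquad\Psi=\Lambda\circ\Phi_d\circ\cdots\circ\Phi_h.$$

Since $\Phi_h$ ignores $\mathbf x_h$, we regard $\Psi$ as a map of $\mathbb S'$, defined where $\mathcal A\tau_h\ne0$. The states of HOPM just before the updates of mode $h$ project to $\Psi^k(\Lambda(\mathbf x^{(0)}))$.

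**Lemma 6.1.** *If $s\ge2$, then preimages of null sets under $\Psi$ and $\Lambda$ are null.*

*Proof.* Both maps induce rational maps between products of real projective spaces. If such a map is a submersion at one point, it is a submersion outside a proper algebraic subset, and so it has the stated property. Since $\Psi$ factors through $\Lambda$, it suffices to find one point at which $D\Psi$ is injective. Relabel the modes cyclically so that $h=1$, and let $o>1$ be another mode in $\Omega$.

*Choice of the point.* We want a sweep in which all $g_j$ are positive after each update, and in which no mode outside $\Omega$ moves. For $s\ge3$, take a positive singular vector tuple of full support, which exists by Theorem 3.3.

For $s=2$, let each $\mathbf x_i$ with $i>o$ maximize $\prod_j|\langle\mathbf a_{i,j},\mathbf x_i\rangle|$. With these fixed, let $(\mathbf x_i)_{1<i<o}$ minimize $\sum_jc_j^{-2}$. By Lagrange's rule, the identity (4), with $J=\{1,\dots,r\}$, holds for $i>o$ with $p_j=1/r$. It holds for $1<i<o$ with $p_j\propto c_j^{-2}$. Let $\mathbf x_o$ be the normalization of $\sum_jc_j^{-2}\mathbf a_{o,j}$.

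The first update gives $\mathbf x_1\propto\sum_jc_j^{-1}\mathbf a_{1,j}$ and $g_j\propto c_j^{-2}$, with positive constants. So the modes $1<i<o$ do not move. The update of mode $o$ gives $\mathbf x_o\propto\sum_j\mathbf a_{o,j}$ and makes all $g_j$ equal. So the modes $i>o$ do not move either.

*Injectivity.* Let $Z=\mathbb R^r/\mathbb R(1,\dots,1)$. Represent a tangent vector $\mathbf u_i$ at $\mathbf x_i$ by the class $\xi_i\in Z$ of $\big(\langle\mathbf a_{i,j},\mathbf u_i\rangle/\langle\mathbf a_{i,j},\mathbf x_i\rangle\big)_j$. This representation is injective, because the $\mathbf a_{i,j}$ span $\mathbb R^{n_i}$.

Use primes for updated tangent vectors, and put $\eta_i=\sum_{l<i}\xi_l'+\sum_{l>i}\xi_l$. Modulo constants, $\eta_i$ is the logarithmic derivative of the coefficients of the $\mathbf a_{i,j}$ in $\mathcal A\tau_i$. Differentiating the updates therefore gives

$$\xi_i'=\eta_i\quad(i\in\Omega),\qquad\langle\mathbf u_i',\mathbf u_i\rangle=\operatorname{Cov}_p(\eta_i,\xi_i)\quad(i\notin\Omega).$$

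Here $p_j=g_j/G$ at the time of the update, and the second formula uses that $\mathbf x_i$ does not move. Since all $p_j>0$, the covariance is an inner product on $Z$.

Suppose that $\mathbf u_2'=\cdots=\mathbf u_d'=0$. Put $\zeta_i=\xi_1'+\sum_{l>i}\xi_l$. Then $\zeta_1=2\xi_1'$, and for $i\ge2$ we have $\zeta_i=\eta_i$ and $\zeta_{i-1}=\zeta_i+\xi_i$. For each $i\ge2$, the two summands $\zeta_i$ and $\xi_i$ are orthogonal in some inner product. So $\zeta_{i-1}=0$ implies $\zeta_i=\xi_i=0$.

Now $\zeta_o=\xi_o'=0$, and hence $\zeta_d=0$. But $\zeta_d=\xi_1'$, so $\zeta_1=0$. Therefore $\xi_2=\cdots=\xi_d=0$. □

For $s\ge3$, let $\phi_s$ be the positive root of $\phi^{s-1}=\phi^{s-2}+\cdots+\phi+1$. Then $\phi_s^s\ge\phi_3^3=2+\sqrt5$.

**Theorem 6.2 (HOPM Typically Finds a Term).** *Let $\mathcal A$ have $s\ge2$ orthonormal factors. For almost every initial point, the limit $\mathbf x^*$ of HOPM and its singular value $\sigma$ have the following properties.*

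1. *If $s\ge3$, then $\sigma\tau(\mathbf x^*)$ is a term of (1), and there are $c,C>0$ such that*
$$\|\mathbf x^{(k)}-\mathbf x^*\|\le C\exp(-c\,\phi_s^{sk}).$$
2. *If $s=2$, then $\sigma\tau(\mathbf x^*)$ is a term of a decomposition of $\mathcal A$ of the form (1), with the same $r$ and $\Omega$. It is a term of the given decomposition, unless two given terms have equal weights and parallel vectors in all modes outside $\Omega$.*

*Proof.* Let $\mathbf x$ be a positive singular vector tuple whose Hessian has a positive eigenvalue. Apply Lemma 2.2 to the cyclic sweep beginning at mode $h$. Its derivative ignores $\mathbf u_h$, so it has the same nonzero eigenvalues as $D\Psi(\Pi\mathbf x)$. By Lemma 2.4 with $\beta=1$, the point $\Pi\mathbf x$ has a neighborhood in which only a null set of $\Psi$-orbits stays forever.

Countably many of these neighborhoods cover the projections of all such tuples. An orbit converging to one of the projections eventually stays in one of the neighborhoods. By Lemma 6.1, the corresponding initial points form a null set. So, for almost every initial point, $H\preceq0$ at $\mathbf x^*$. Let $J$ be the support of $\mathbf x^*$.

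(1) By Theorem 3.3, $J=\{j\}$ for some $j$. By (4), $\mathbf x_i^*=\pm\mathbf a_{i,j}$ for all $i$, so $\sigma\tau(\mathbf x^*)$ is the $j$-th term.

Number consecutively the updates of modes in $\Omega$. If the $n$-th of them updates mode $i$, let $t_n$ be the resulting value of $\max_{l\neq j}|\langle\mathbf a_{i,l},\mathbf x_i\rangle/\langle\mathbf a_{i,j},\mathbf x_i\rangle|$, read as $0$ if $r=1$. This is defined for large $n$ and tends to $0$. The ratios $c_l/c_j$ are eventually bounded, so
$$t_n\le C_0\,t_{n-1}\cdots t_{n-s+1}$$
for some $C_0>0$. The numbers $C_0^{1/(s-2)}t_n$ satisfy the same inequality with constant $1$. By induction, they are at most $\exp(-c'\phi_s^n)$ for some $c'>0$ and all large $n$.

The update of any mode $i$ produces a multiple of $\mathbf a_{i,j}+O(t_n)$, where $n$ is the latest index so far. Each sweep increases $n$ by $s$, and the estimate follows.

(2) Name the orthonormal modes $1$ and $2$. By Lemma 3.2 with $t=0$ and by (5), the operator $I+\sum_{i\notin\Omega}K_i$ has no eigenvalue greater than $1$. So $\Xi_i=0$ for $i\notin\Omega$, which means that $\mathbf a_{i,j}=\pm\mathbf x_i^*$ for $j\in J$. After moving signs into $\mathbf a_{2,j}$, we have $\mathbf a_{i,j}=\mathbf x_i^*$ for these $i$ and $j$.

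Now (3) and $g_j=\sigma p_j$ give $\lambda_j=\sigma$ and $\langle\mathbf a_{1,j},\mathbf x_1^*\rangle=\langle\mathbf a_{2,j},\mathbf x_2^*\rangle=:\alpha_j$ for $j\in J$. Outside the exceptional case of the statement, this forces $|J|=1$, and $\sigma\tau(\mathbf x^*)$ is a given term. In general, the terms in $J$ add up to

$$\sigma\Big(\sum_{j\in J}\mathbf a_{1,j}\otimes\mathbf a_{2,j}\Big)\otimes\mathbf x_3^*\otimes\cdots\otimes\mathbf x_d^*.$$

Multiply the two matrices $[\mathbf a_{1,j}]_{j\in J}$ and $[\mathbf a_{2,j}]_{j\in J}$ on the right by one orthogonal matrix with first column $(\alpha_j)_{j\in J}$. This preserves the sum and the orthonormality of both factors, and it makes $\sigma\tau(\mathbf x^*)$ a term. □

Zhang and Golub [17] showed that an orthogonally decomposable tensor is decomposed by successive best rank one approximations. Theorem 6.2 gives a version with two orthonormal factors and without global optimization.

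**Corollary 6.3 (Deflation).** *Let $\mathcal A$ have at least two orthonormal factors. Run HOPM to its limit from a uniformly random point, subtract $\sigma\tau(\mathbf x^*)$, and repeat with independent initial points. With probability one, the residual is zero after exactly $r$ runs, and the subtracted tensors form a decomposition of the form (1).*

*Proof.* By Theorem 6.2, one run almost surely leaves a tensor of the form (1) with $r-1$ terms and the same $\Omega$. Use induction on $r$. □
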